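# A Short Proof of the Threshold Theorem for the Human-Vector Susceptible–Infected–Susceptible Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the global convergence theorem of Zino, Casu, and Rizzo for their human-vector epidemic model. The theorem states that, at or below the epidemic threshold, every trajectory tends to the disease-free equilibrium, while above it every trajectory with some initial infection tends to the endemic equilibrium. Our proof rests on one estimate, valid on both sides of the threshold whenever all rates are positive. The distance from the point given by the formula for the endemic equilibrium, whose coordinates may be negative, decays exponentially in the time integral of the infected fraction. The theorem follows by asking whether this integral is finite. A zero vector contagion rate and constant control actions are also covered. Once trajectories are known to exist and stay in the state space, only one-variable calculus is used.

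## I. Introduction

The first question about an epidemic model is usually whether a threshold separates extinction from endemicity. For vector-borne diseases, this question goes back to the malaria models of Ross and Macdonald [1]. Recently, Zino, Casu, and Rizzo [2] studied the human-vector susceptible–infected–susceptible (HV-SIS) model, in which the vector population varies through births and deaths. Their main result [2, Theorem 1] identifies the limit of the trajectories in each regime. Their argument combines monotone systems theory [3] with an eigenvalue analysis at two equilibria, part of which is omitted because of its length.

Several other routes to such results are known. When the vector population is at its steady state, the model is a two-group case of the SIS model of Lajmanovich and Yorke [4]. A varying population can be handled through asymptotically autonomous systems [5] or through estimates of upper and lower limits [6]. Lyapunov functions have been applied to closely related host–vector models by Cai and Li [7] and by Souza [8]. Such proofs typically use one function below the threshold, often with LaSalle's principle, and a logarithmic one above it [9]. The work closest to ours is that of Khanafer, Başar, and Gharesifard [10], who treat network SIS models with constant populations. They obtain diagonal quadratic Lyapunov functions from positive systems theory, with separate arguments below, at, and above the threshold.

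Here, we show that one quadratic function serves all three cases, directly in the three-dimensional model. Our guide is the scalar SIS equation $\dot x=-\gamma x+\beta(1-x)x$ with $\beta>0$. Setting $\bar x=1-\gamma/\beta$, it reads $\dot x=-\beta x(x-\bar x)$, so that

$$x(t)-\bar x=(x(0)-\bar x)\exp\Big(-\beta\int_0^t x(s)\,ds\Big),$$

whatever the sign of $\bar x$. Hence, either $x$ is integrable or it converges to $\bar x$.

Our contribution is to prove the analogous inequality for the HV-SIS model with positive rates (Proposition 1), and to deduce the whole of [2, Theorem 1] from the same alternative (Theorem 1). The proof needs no linearization, monotone systems theory, invariance principle, limiting system, or classification of equilibria. Since it contains no logarithms, boundary initial conditions need no separate treatment.

Two ingredients are borrowed. The splitting of the contagion terms around the endemic equilibrium, paired with a diagonal quadratic function, appears in the proof of [10, Theorem 4]. The use of a linear function of the infected compartments to exclude extinction above the threshold is standard; see, e.g., [11]. What we add is to keep the same center below the threshold, where it lies outside the state space, and to obtain a decay rate proportional to the infected fraction, with the vital dynamics included.

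## II. Human-Vector SIS Epidemic Model

Let $x(t)$ be the fraction of infected humans, and let $y(t)$ and $z(t)$ be the quantities of non-carrier and carrier vectors. The HV-SIS model of [2] is

$$\dot x=-\gamma x+\beta_h(1-x)z,\tag{1a}$$

$$\dot y=\omega-\mu y-\beta_v xy,\tag{1b}$$

$$\dot z=\beta_v xy-\mu z,\tag{1c}$$

with initial condition in $\mathcal D:=[0,1]\times[0,\infty)^2$. Humans recover at rate $\gamma>0$, while vectors are born at rate $\omega>0$ and die at rate $\mu>0$. The human and vector contagion rates are $\beta_h>0$ and $\beta_v\ge0$.

The epidemic threshold and the disease-free equilibrium (DFE) are

$$\sigma_0:=\frac{\beta_h\beta_v\omega}{\gamma\mu^2},\qquad E_0:=\Big(0,\frac\omega\mu,0\Big).\tag{2}$$

Let $A:=\gamma\mu+\beta_h\omega$, $B:=\beta_h(\beta_v+\mu)$, and $R:=\beta_h\beta_v\omega-\gamma\mu^2$. For $\beta_v>0$ and any value of $\sigma_0$, we define

$$\bar E=(\bar x,\bar y,\bar z):=\Big(\frac{R}{\beta_vA},\ \frac AB,\ \frac{R}{\mu B}\Big).\tag{3}$$

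Both $\bar x$ and $\bar z$ have the sign of $\sigma_0-1$. For $\sigma_0>1$, the point $\bar E$ is the endemic equilibrium (EE) of [2]. For $\sigma_0=1$ it equals $E_0$, and for $\sigma_0<1$ it lies outside $\mathcal D$.

## III. Main Results on the HV-SIS Epidemic Model

We begin with the routine check that trajectories exist and are bounded.

**Lemma 1.** *Every solution of Eq. (1) that starts in $\mathcal D$ exists for all $t\ge0$, stays in $\mathcal D$, is bounded, and satisfies $y+z\to\omega/\mu$.*

*Proof.* We use Nagumo's theorem [12] for a closed, possibly unbounded box: if a locally Lipschitz vector field has a non-negative inward normal component on every face, then solutions cannot leave the box. On the faces $x=0$, $x=1$, $y=0$, and $z=0$ of $\mathcal D$, these components are $\beta_hz$, $\gamma$, $\omega$, and $\beta_vxy$, all non-negative. The sum $v=y+z$ solves $\dot v=\omega-\mu v$, so $v(t)=\omega/\mu+(v(0)-\omega/\mu)e^{-\mu t}$. This gives boundedness, hence global existence, and the limit. ∎

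Next, we prove the key estimate. For $\beta_v>0$, let $k:=\beta_vA/(\mu B)>0$. We measure the deviation from $\bar E$ by

$$p:=k(x-\bar x),\qquad q:=z-\bar z,\qquad w:=y+z-\frac\omega\mu.$$

**Proposition 1.** *Let $\beta_v>0$, with $\sigma_0$ arbitrary, and set*

$$V:=\frac{p^2}{\gamma}+\frac{q^2}{\mu}+\frac{\beta_vw^2}{\mu^2}.$$

*There is a constant $c>0$, depending only on the parameters, such that every trajectory in $\mathcal D$ satisfies*

$$V(t)\le V(0)\exp\Big(-c\int_0^t x(s)\,ds\Big),\qquad t\ge 0.\tag{4}$$

*Proof.* Since $\beta_h(\beta_vA-R)=\gamma\mu B$ and $\mu A+R=\omega B$, Eq. (3) gives

$$k\bar x=\bar z,\qquad \beta_v\bar y=\mu k,\qquad k\beta_h(1-\bar x)=\gamma,\qquad \bar y+\bar z=\frac\omega\mu.\tag{5}$$

In particular, $z-kx=q-p$ and $y-\bar y=w-q$. Write $1-x=(1-\bar x)-(x-\bar x)$ in Eq. (1a) and $y=\bar y+(y-\bar y)$ in Eq. (1c). By Eq. (5), the model becomes

$$\dot p=\gamma(q-p)-\beta_hzp,\qquad \dot q=\mu(p-q)+\beta_vx(w-q),\qquad \dot w=-\mu w.\tag{6}$$

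Using $2q(w-q)\le w^2-q^2$, $z\ge0$, and $0\le x\le1$, we obtain

$$
\begin{aligned}
\dot V&=-2(p-q)^2-\frac{2\beta_h}{\gamma}zp^2+\frac{\beta_v}{\mu}\big(2xq(w-q)-2w^2\big)\\
&\le-x\Big[2(p-q)^2+\frac{\beta_v}{\mu}(q^2+w^2)\Big].
\end{aligned}
$$

The expression in square brackets is a positive definite quadratic form in $(p,q,w)$, so it is at least $cV$ for some $c>0$. Thus $\dot V\le-cxV$, which integrates to Eq. (4). ∎

**Remark 1.** The inequality $p^2\le2(p-q)^2+2q^2$ shows that one can take $c=\min\{\gamma,\ \mu,\ \beta_v\gamma/(\gamma+2\mu)\}$. This value is not needed below.

We can now prove the theorem of Zino, Casu, and Rizzo.

**Theorem 1** ([2, Theorem 1]). *Consider any trajectory of Eq. (1) that starts in $\mathcal D$. If $\sigma_0\le1$, it converges to the DFE $E_0$. If $\sigma_0>1$ and $(x(0),z(0))\ne(0,0)$, it converges to the EE $\bar E$.*

*Proof.* Let $I:=\int_0^\infty x(s)\,ds\in[0,\infty]$.

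*Case 1: $\beta_v>0$ and $I=\infty$.* By Eq. (4), $(p,q,w)\to0$, so the trajectory converges to $\bar E$. Since $x\ge0$, this forces $\bar x\ge0$. Hence, either $\sigma_0>1$, or $\sigma_0=1$ and $\bar E=E_0$. The claim holds in both situations.

*Case 2: $\beta_v=0$ or $I<\infty$.* Let $M$ be an upper bound for $y$. Integrating Eqs. (1c) and (1a) yields

$$\mu\int_0^t z\le z(0)+\beta_vM\int_0^t x,\qquad \gamma\int_0^t x\le x(0)+\beta_h\int_0^t z.$$

The first inequality shows that $z$ is integrable on $[0,\infty)$, and the second then shows that $x$ is. By Eqs. (1a) and (1c), $|\dot x|$ and $|\dot z|$ are integrable too. So $x$ and $z$ have limits, which must be zero. By Lemma 1, the trajectory converges to $E_0$, as claimed when $\sigma_0\le1$.

It remains to show that, for $\sigma_0>1$, convergence to $E_0$ forces $x(0)=z(0)=0$. Here $\beta_v>0$, and by Eq. (6) the function $L:=kx/\gamma+z/\mu$ satisfies

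$$\dot L=\frac{k\beta_h}{\gamma}\,z\,(\bar x-x)+\frac{\beta_v}{\mu}\,x\,(y-\bar y).$$

Since $\bar x-x\to\bar x>0$ and $y-\bar y\to\bar z>0$, the function $L$ is non-decreasing from some time $T$ on. It is also non-negative and tends to zero, so $L(T)=0$, that is, $x(T)=z(T)=0$. Finally, $e^{\gamma t}x(t)$ and $e^{\mu t}z(t)$ are non-negative and, by Eqs. (1a) and (1c), non-decreasing. Therefore $x(0)=z(0)=0$. ∎

**Remark 2.** The argument in [2] infers convergence from monotonicity and boundedness, and then selects the limit by local stability. Both steps need some further justification. Bounded trajectories of a general monotone system need not converge [3], and an unstable equilibrium may still attract some trajectories. Above, the alternative on $I$ settles the first point and the function $L$ settles the second.

**Remark 3.** For $\beta_v>0$, the same function $V$ also gives Lyapunov stability relative to $\mathcal D$. It is non-increasing and positive definite about $\bar E$, so $\bar E$ is stable if $\sigma_0\ge1$. If $\sigma_0<1$, then $\bar x,\bar z<0$, and

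$$V-V|_{E_0}=\frac{k^2}{\gamma}x(x-2\bar x)+\frac1\mu z(z-2\bar z)+\frac{\beta_v}{\mu^2}w^2$$

is positive definite about $E_0$ on $\mathcal D$, so $E_0$ is stable. Moreover, if $\sigma_0>1$ and $(x(0),z(0))\neq(0,0)$, then $x\to\bar x>0$, and Eq. (4) shows that the trajectory approaches the EE exponentially fast.

## IV. Control of the HV-SIS Model

Two constant control actions are considered in [2]. Vector control replaces $\mu$ by $\mu+u_1$, with $u_1\ge0$. Personal protection replaces $\beta_h$ by $\beta_h-u_2$, with $u_2\in[0,\beta_h]$. We recover the convergence result for this controlled model, but do not address the cost minimization problem also posed in [2].

**Corollary 1** ([2, Corollary 1]). *Let*

$$\sigma_c:=\frac{(\beta_h-u_2)\beta_v\omega}{\gamma(\mu+u_1)^2},$$

*and consider any trajectory of the controlled model that starts in $\mathcal D$. If $\sigma_c\le1$, it converges to $(0,\omega/(\mu+u_1),0)$. If $\sigma_c>1$ and $(x(0),z(0))\ne(0,0)$, it converges to the point in Eq. (3), evaluated with $\mu+u_1$ and $\beta_h-u_2$ in place of $\mu$ and $\beta_h$.*

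*Proof.* For $u_2<\beta_h$, apply Theorem 1 with the new parameters. For $u_2=\beta_h$, we have $\sigma_c=0$, and $x(t)=x(0)e^{-\gamma t}$ is integrable. Lemma 1 and the first paragraph of Case 2 remain valid with a zero human contagion rate, and they give the claim. ∎

## V. Conclusion

We have derived the threshold theorem for the HV-SIS model from the inequality $\dot V\le-cxV$, which holds for all positive rates. An infinite cumulative infection drives the state to $\bar E$. A finite one drives it to the DFE, and above the threshold this happens only if there is no infection initially.

The proof uses the explicit formula in Eq. (3) to continue the endemic equilibrium below the threshold. Whether a similar estimate holds for network versions of the model, where such a formula is generally unavailable, is left for future work.
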